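# Offline Constrained Multi-Objective Reinforcement Learning without Slater's Condition: A Square-Root Barrier and Matching Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Pessimistic Dual Iteration (Wu et al., 2021) is linear in the uncertainty $u$ of the optimal policy, with a factor $\rho$ that comes from a geometric form of Slater's condition. We determine how far this factor can be removed in finite models. We allow any convex, monotone, Lipschitz preference and any convex lower target set that has interior, lies below roughly half the maximal cost, and can affect the optimal value.

The answer is a function $\omega_\rho$ defined by the caps of the target set. Among learners whose constraint violation vanishes with $u$, the best suboptimality is $\Theta(\omega_\rho(u))$ for a fixed model size. Without Slater's condition ($\rho=\infty$), this is never better than $\sqrt u$. The Euclidean ball attains $\sqrt u$, and we characterize all rates that occur.

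The same function governs exact feasibility. Suppose that the learner knows a feasible baseline policy, possibly on the boundary of the target. Suppose also that $N$ i.i.d. trajectories cover the baseline and an optimal policy with concentrability $\varsigma$. For a fixed horizon, action set, preference and target, the minimax suboptimality at zero violation is $\Theta(\omega_\infty(\sqrt{\varsigma|\mathcal S|/N}))$. Thus exact feasibility without Slater's condition costs $\Theta(\varsigma|\mathcal S|/\epsilon^4)$ trajectories for a ball, and no target in our class has a better rate.

## 1 Introduction

Many control problems involve several costs, a preference among them, and a set of acceptable outcomes. A building operator, for example, may wish to save energy while keeping a combined measure of energy use, noise and discomfort within a limit. Often only logged data are available, and the controller in use already runs at that limit.

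Wu et al. (2021) model such problems as offline constrained multi-objective Markov decision processes (CMOMDPs) and propose Pessimistic Dual Iteration (PEDI). Its suboptimality and constraint violation are both linear in the uncertainty of the optimal policy. The analysis assumes that the achievable values meet the target set at a nonzero angle. The resulting constant $\rho$ is an input to PEDI and multiplies the suboptimality bound. Their lower bound uses one objective and no constraint, so it leaves the role of the angle open.

Three difficulties arise in settling this role:

(i) The angle depends on the unknown model, including actions that the data never contain.

(ii) The lower bounds we know for Slater's condition use linear constraints. The target set of a CMOMDP may be curved, and the one in the experiments of Wu et al. (2021) is a ball.

(iii) A complete answer must hold for each given preference and target, because the user chooses them.

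We therefore ask:

*For a given preference and target set, what is the best offline guarantee when the angle is small, unknown, or zero?*

Our contributions, for finite models under Assumption 1 below, are as follows.

(i) We introduce the *cap modulus* $\omega_\rho$ and prove upper and lower bounds in terms of this one function (Theorems 1 and 3).

(ii) We prove a square-root barrier. Either the constraint never changes the optimal value, or $\omega_\rho(u)\gtrsim\min\{\rho u,\sqrt u\}$. In the second case, the possible orders of $\omega_\infty$ are exactly the nondecreasing functions $\varphi$ for which $\varphi(u)/\sqrt u$ is nonincreasing (Theorem 2).

(iii) We show that $\omega_\rho$ is the best guarantee of the kind proved for PEDI, up to constants that do not depend on $\rho$ (Corollary 1).

(iv) We find the minimax rate of exactly feasible learning from a known, covered, feasible baseline. It is tight in $N$, $\varsigma$ and $|\mathcal S|$, with no logarithmic gap (Theorem 4).

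### 1.1 Related works

**Constrained RL.** For linear constraints, Vaswani et al. (2022) show that the sample complexity of exact feasibility grows as the inverse square of the Slater margin. A recent extension treats factored models (arXiv:2612.09261). Chen et al. (2022) show that Slater's condition is necessary for zero violation in offline constrained MDPs. These are the closest lower bounds to ours. Offline methods with function approximation also assume the condition (Hong et al., 2024; Ko et al., 2025). We show that the impossibility is caused by flat faces of the target, and we identify what replaces it for curved targets.

**Offline RL.** Our estimates rest on standard ideas. These are uncertainty quantifiers (Jin et al., 2021), charging unexplained probability the worst cost (Kidambi et al., 2020), and pessimism over a joint confidence set (Zanette et al., 2021; Uehara and Sun, 2022). One of our rules is an instance of the method of Lepski (1990). Expressing a minimax rate through a modulus follows Donoho and Liu (1991). Our lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

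**Convex geometry.** Error bounds as substitutes for constraint qualifications are classical (Pang, 1997). Hutchinson et al. (2023) relate regret in safe bandits to the geometry of the constraint set. Our modulus is a one-sided, preference-dependent relative of the modulus of convexity (Clarkson, 1936). Theorem 2 parallels two facts about that modulus: Hilbert space is the most convex space (Nordlander, 1960), and the modulus divided by $\epsilon^2$ is almost monotone (Figiel, 1976). We prove our version directly.

### 1.2 Notations

Inequalities and minima between vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{dist}$ for the Euclidean distance, and $\mathbf 1$ for the all-ones vector. The segment from $x$ to $z$ without the point $x$ is $(x,z]$.

## 2 Preliminaries

### 2.1 Constrained multi-objective Markov decision process

A CMOMDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, a fixed initial state, and transition kernels $\mathcal P_h$. Its random costs lie in $[0,1]^D$ and have means $c_h(s,a)$. For a policy $\pi$, let $V^\pi\in[0,H]^D$ be the expected total cost and $\mu_h^\pi$ the law of $(s_h,a_h)$. A mixed policy draws a Markov policy at the start of the episode and follows it. The set $\mathcal V$ of achievable values is a polytope, and Markov policies attain all its points (Altman, 1999).

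The learner knows a preference $g:\mathbb R^D\to\mathbb R$ and a target $\mathcal W\subset\mathbb R_+^D$. A policy is *feasible* if $V^\pi\in\mathcal W$, and we assume that one exists. Let $g^*=\min_{\mathcal V\cap\mathcal W}g$, and let $\pi^*$ denote a feasible Markov policy that attains it. Define
$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g^*,\qquad \mathrm{Violation}(\pi)=\mathrm{dist}(V^\pi,\mathcal W).$$

**Assumption 1.** *The function $g$ is convex, nondecreasing and 1-Lipschitz. The set $\mathcal W$ is closed and convex. It is a lower set, meaning that $0\le w'\le w\in\mathcal W$ implies $w'\in\mathcal W$. Moreover,*
$$r:=\max\{t:t\mathbf 1\in\mathcal W\}>0,\qquad \mathcal W\subseteq[0,(H-2)/2]^D.$$

Only the two displayed conditions go beyond those of Wu et al. (2021). The second leaves room for noise and is needed only in the lower bounds. We write $R=\max_{w\in\mathcal W}\|w\|$.

For $\rho\in(0,\infty)$, we call an instance *$\rho$-regular* if
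$$\mathrm{dist}(V,\mathcal V\cap\mathcal W)\le\rho\cdot\mathrm{dist}(V,\mathcal W)\quad\text{for all }V\in\mathcal V.\tag{1}$$
Every instance is $\infty$-regular by convention. Up to a factor of 2 in $\rho$, (1) is the property that Wu et al. (2021, Appendix B.1) draw from their angle condition. See also Remark 2.

### 2.2 Offline learning

Our algorithms use the data only through the following object.

**Definition 1** (Bracket). *A bracket assigns to each Markov policy $\pi$ two vectors, computed from the data and continuous in $\pi$, such that $0\le V^{-,\pi}\le V^\pi\le V^{+,\pi}$. Its width is $U(\pi)=\|V^{+,\pi}-V^{-,\pi}\|_\infty$.*

An uncertainty quantifier in the sense of Wu et al. (2021) consists of entrywise bounds $|\widehat{\mathcal P}_h-\mathcal P_h|\le\Gamma_h^{\mathcal P}$ and $|\widehat c_h-c_h|\le\Gamma_h^c$. Define
$$I(\pi)=2\sum_{h=1}^H\mathbb E_\pi\Big[H\sum_{s'}\Gamma^{\mathcal P}_h(s_h,a_h,s')+\|\Gamma_h^c(s_h,a_h)\|_\infty\Big].$$
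Apart from optimization error, their bound for PEDI is $\mathrm{SubOpt}\le(1+\rho)\sqrt D\,I(\pi^*)$, with violation $O(\sqrt D\,I(\pi^*))$.

**Lemma 1.** *Whenever the bounds of a quantifier hold, they yield a bracket with $U(\pi)\le I(\pi)$ for all Markov $\pi$.*

Now let the data be $N$ i.i.d. trajectories of a behavior policy $\pi^{\rm b}$. We call $\pi$ *$\varsigma$-covered* if $\mu_h^\pi\le\varsigma\mu_h^{\pi^{\rm b}}$ for all $h$.

**Lemma 2.** *There is a construction, using neither $\varsigma$ nor $\pi^{\rm b}$, with the following property. For any two fixed $\varsigma$-covered Markov policies $\pi$ and $\pi'$, with probability at least $0.9$ it is a bracket and*
$$U(\pi)+U(\pi')\le C\sqrt{\varsigma|\mathcal S|/N},$$
*where $C$ depends only on $H$, $|\mathcal A|$ and $D$.*

*Proof of Lemmas 1 and 2.* See Appendix A. □

## 3 Pessimistic planning without an angle

### 3.1 The cap modulus

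Define
$$\mathcal N=\{\alpha\ge0:\alpha\cdot w\le1\text{ for all }w\in\mathcal W\},\qquad q(z)=\max_{\alpha\in\mathcal N}\alpha\cdot z.$$
Since $r\mathbf 1\in\mathcal W$, every $\alpha\in\mathcal N$ satisfies $\|\alpha\|\le\|\alpha\|_1\le1/r$. Lemma 3 in Appendix B shows that $\mathcal W=\{z\ge0:q(z)\le1\}$.

**Definition 2** (Cap modulus). *A triple $(x,y,\alpha)\in\mathcal W\times\mathcal W\times\mathcal N$ with $\alpha\cdot x=1$ has depth $1-\alpha\cdot y$, length $\|x-y\|$ and drop $g(x)-g(y)$. Let $\omega_\rho(u)$ be the largest drop among triples of depth at most $u$ and length at most $\rho ru$. For $\omega:=\omega_\infty$, the length is unrestricted.*

Thus $\omega(u)$ measures how far $g$ can fall from the top of a cap of $\mathcal W$ of relative depth $u$. The maximum exists by compactness, and it is nonnegative and nondecreasing in $u$. Replacing $y$ by $x+\lambda(y-x)$ and using the convexity of $g$ gives
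$$\omega_\rho(\lambda u)\ge\lambda\,\omega_\rho(u)\qquad(0<\lambda\le1).\tag{2}$$

The *outer boundary* of the target is $\partial^+\mathcal W=\{z\ge0:q(z)=1\}$. We set
$$\Delta=\max_{\partial^+\mathcal W}g-\min_{\partial^+\mathcal W}g.$$
If $\Delta=0$, monotonicity along rays shows that $g$ is no smaller on $\mathbb R^D_+\setminus\mathcal W$ than anywhere on $\mathcal W$. The constraint then never changes the optimal value. Hence $\Delta>0$ is the case of interest.

### 3.2 Three planning rules

Let $\mathcal V^+$ be the convex hull of the vectors $V^{+,\pi}$, which is compact. Each $z\in\mathcal V^+$ comes with a mixed policy $\pi_z$ such that $V^{\pi_z}\le z$. For $v\ge v_0:=\mathrm{dist}(\mathcal V^+,\mathcal W)$, let
$$\Phi(v)=\min\{g(z):z\in\mathcal V^+,\ \mathrm{dist}(z,\mathcal W)\le v\},$$
and let $z(v)$ be a minimizer.

**Rule A (no side information).** Output $\pi_{z(v_0)}$. This corresponds to giving the violation infinite weight in the objective of PEDI.

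**Rule B ($\rho$ is known).** Output $\pi_{z(\widehat v)}$, where $\widehat v$ is the smallest $v\ge v_0$ such that
$$\Phi(v)\le\Phi(v')+\omega_\rho(v'/r)+v'\quad\text{for all }v'>v.\tag{3}$$

**Rule C (a feasible Markov policy $\pi^0$ is known).** Let $\mathcal X=\{x\in\mathcal W:V^{-,\pi^0}\le x\le V^{+,\pi^0}\}$, and solve
$$\min_{t\in[0,1],\,z\in\mathcal V^+}\ \max_{x\in\mathcal X}g\big((1-t)x+tz\big)\quad\text{s.t.}\quad(1-t)\mathcal X+tz\subseteq\mathcal W.\tag{4}$$
Output the policy that follows $\pi_z$ with probability $t$ and $\pi^0$ otherwise.

We study the statistical performance of these rules and make no claim about their running time.

## 4 Theoretical results

Section 4.1 gives the upper bounds, Section 4.2 describes the possible moduli, and Section 4.3 gives the matching lower bounds. Assumption 1 is in force throughout.

### 4.1 Upper bounds

**Theorem 1** (Suboptimality and constraint violation). *Given a bracket, the output $\widehat\pi$ satisfies the following.*

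*(a) Under Rule A, for every feasible Markov policy $\pi$,*
$$\mathrm{Violation}(\widehat\pi)\le\sqrt D\,U(\pi),\qquad g(V^{\widehat\pi})-g(V^\pi)\le\omega\big(U(\pi)/r\big)+\sqrt D\,U(\pi).$$

*(b) Under Rule B on a $\rho$-regular instance, with $v^*=\sqrt D\,U(\pi^*)$,*
$$\mathrm{Violation}(\widehat\pi)\le v^*,\qquad\mathrm{SubOpt}(\widehat\pi)\le\omega_\rho(v^*/r)+2v^*.$$

*(c) Under Rule C,*
$$\mathrm{Violation}(\widehat\pi)=0,\qquad\mathrm{SubOpt}(\widehat\pi)\le\omega\big(U(\pi^*)/r\big)+\sqrt D\max\{U(\pi^*),U(\pi^0)\}.$$

*Proof of Theorem 1.* See Appendix B. The idea is that only a supporting hyperplane of $\mathcal W$ can stop the planner from moving toward a better policy. If that policy is feasible, its true value lies in a thin cap under the hyperplane. □

Since $\omega_\rho(v/r)\le\rho v$, part (b) and Lemma 1 recover the bound for PEDI up to constants. Part (a) needs no angle, and it bounds the violation by the width of the best-covered feasible policy.

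### 4.2 The square-root barrier

**Theorem 2** (Possible moduli).

*(a) If $\Delta=0$, then $\omega(u)\le Ru$ for $0\le u<1$.*

*(b) If $\Delta>0$, then for all $\rho\in(0,\infty]$ and $u\in(0,1]$,*
$$\omega_\rho(u)\ge\Delta\min\Big\{\frac{\sqrt u}{3},\frac{\rho ru}{15R}\Big\}.$$

*(c) If $\Delta>0$, there is a positive nondecreasing function $\varphi$ on $(0,1]$, with $\varphi(u)/\sqrt u$ nonincreasing, such that $\omega\le\varphi\le12\,\omega$ on $(0,\Delta^2/(36R^2)]$.*

*(d) Conversely, for every such function with $\varphi(1)=1$, there is a convex lower target $\mathcal W\subseteq[0,1]^2$ with $r\ge1/2$ for which the preference $g(x)=x_1$ has $\varphi\le\omega\le4\varphi$ on $(0,1/4]$.*

*Proof of Theorem 2.* See Appendix C. For (b), we cut a boundary arc into $k$ pieces of equal drop. The total length and total turning of the arc are bounded. Some piece therefore has length $O(1/k)$ and turning $O(1/k)$, and hence depth $O(1/k^2)$. □

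No modulus lies strictly between the orders $u$ and $\sqrt u$. By compactness, $\omega(u)\to\omega(0)$ as $u\to0$. This limit is zero exactly when $g$ is constant on every face $\{w\in\mathcal W:\alpha\cdot w=1\}$ with $\alpha\in\mathcal N$.

### 4.3 Information-theoretic lower bounds

In this section, datasets consist of independent trajectories of policies fixed in advance. Learners may be randomized and may output history-dependent policies.

**Theorem 3** (Two hard instances). *Let $\rho\in[4R/r,\infty]$, $n\ge1$ and $u=1/(8\sqrt n)$. There are $\rho$-regular instances $\mathcal M_0$ and $\mathcal M_1$, with five states and actions $\{0,1\}$, such that the following holds. Every policy is feasible in $\mathcal M_0$, and always playing $0$ is optimal in $\mathcal M_1$.*

*Suppose that at most $n$ trajectories, in expectation, start with action $1$. Any number may start with action $0$. Then for every learner and every $\delta\ge0$, at least one of the following holds:*
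$$\Pr_{\mathcal M_1}\big(\mathrm{Violation}(\widehat\pi)>\delta\big)\ge0.3,$$
$$\Pr_{\mathcal M_0}\Big(\mathrm{SubOpt}(\widehat\pi)\ge\omega_\rho(u)-\delta\min\Big\{\frac\rho2,\frac{R}{ru}\Big\}\Big)\ge0.3.$$

*Proof of Theorem 3.* See Appendix D.1. □

We now apply this to guarantees of the kind proved for PEDI. Fix $|\mathcal S|\ge5$ and $|\mathcal A|\ge2$, and let $n_h(s,a)$ denote the visit counts. Compute $I$ from the Hoeffding quantifier around the empirical means, whose entries are
$$\min\big\{1,\sqrt{L/(2n_h(s,a))}\big\},\qquad L=\log\big(20H|\mathcal S||\mathcal A|(|\mathcal S|+D)\big).$$
By Hoeffding's inequality and a union bound, it is valid with probability at least $0.9$.

Call a nondecreasing function $F$ *attainable* if there are a learner and a nondecreasing $f$ with $f(0+)=0$ such that the following holds. For every $\rho$-regular instance and every choice of logging policies, with probability at least $0.9$,
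$$\mathrm{Violation}(\widehat\pi)\le f(I(\pi^*)),\qquad\mathrm{SubOpt}(\widehat\pi)\le F(I(\pi^*))\quad\text{for every optimal }\pi^*.$$

**Corollary 1** (The best guarantee). *Let $\Delta>0$ and $\rho\in[4R/r,\infty]$. There are $c,C>0$, independent of $\rho$, such that $C\omega_\rho$ is attainable with a linear $f$, and every attainable $F$ satisfies $F\ge c\,\omega_\rho$ on $(0,1]$.*

*Proof of Corollary 1.* See Appendix D.2. □

By Theorem 2(b), the factor $\rho$ in the bound for PEDI is therefore necessary for every target with $\Delta>0$, as long as $\rho\lesssim I(\pi^*)^{-1/2}$. A learner with no bound on $\rho$ pays $\omega$ even on instances in which every policy is feasible.

We turn to exact feasibility. Suppose the learner receives $N$ i.i.d. trajectories and a feasible Markov policy $\pi^0$, and that $\pi^0$ and some optimal policy are $\varsigma$-covered. No regularity is assumed. Let $\mathrm{Risk}(N,\varsigma,|\mathcal S|)$ be the infimum of all $\epsilon$ for which some learner has zero violation and suboptimality at most $\epsilon$, with probability at least $0.9$, on every such instance.

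**Theorem 4** (Minimax rate at zero violation). *Let $\Delta>0$, $|\mathcal S|\ge5$, $|\mathcal A|\ge2$, $\varsigma\ge4$ and $N\ge\varsigma|\mathcal S|$. Then*
$$\frac1{450}\,\omega\Big(\sqrt{\varsigma|\mathcal S|/N}\Big)\le\mathrm{Risk}(N,\varsigma,|\mathcal S|)\le C\,\omega\Big(\sqrt{\varsigma|\mathcal S|/N}\Big),$$
*where $C$ depends only on $H$, $|\mathcal A|$, $D$, $r$ and $\Delta$. In particular,*
$$\mathrm{Risk}(N,\varsigma,|\mathcal S|)\ge\frac{\Delta}{1350}\Big(\frac{\varsigma|\mathcal S|}{N}\Big)^{1/4}.$$
*The lower bound holds even if $\varsigma$ and $\pi^{\rm b}$ are known. The upper bound uses neither.*

*Proof of Theorem 4.* See Appendix D.3. □

The table gives examples for $D\ge2$ and $H\ge4$, which are verified in Appendix C.3. Each target is intersected with $\mathbb R^D_+$, and $\epsilon$ is small.

| Target | Preference | $\omega(u)$ | Trajectories for zero violation and suboptimality $\epsilon$ |
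|---|---|---|---|
| unit Euclidean ball | any with $\Delta>0$ | $\Theta(u^{1/2})$ | $\Theta(\varsigma\lvert\mathcal S\rvert/\epsilon^4)$ |
| unit $\ell_p$ ball, $2\le p<\infty$ | $x_1$ | $\Theta(u^{1/p})$ | $\Theta(\varsigma\lvert\mathcal S\rvert/\epsilon^{2p})$ |
| unit cube | $x_1$ | $1$ | no finite number |

**Remark 1** (Tolerance for violation). The barrier persists when a small multiple of $u$ is tolerated as violation. Let $\Delta>0$, and take $\rho=5R/(r\sqrt u)$ and $\delta=\Delta ru/(15R)$ in Theorem 3. By Theorem 2(b), the forced suboptimality is at least $\Delta\sqrt u/6$. In contrast, a learner that is given a tolerance $\delta\ge\sqrt D\,U(\pi^*)$ can output $\pi_{z(\delta)}$, whose suboptimality is at most $\sqrt D\,U(\pi^*)$.

**Remark 2** (The angle condition). Wu et al. (2021) define the angle at a point as a minimum over pairs of support vectors. In Theorem 3, $\mathcal V$ is a segment. For $D\ge2$ it has two opposite support vectors at each point, so this minimum is at most $\pi/2$. Their assumption, as printed, thus holds with an absolute constant. When $\Delta>0$, the proof of Corollary 1 rules out a linear guarantee on these instances. Their Theorem 1 should therefore be read as assuming (1), as their Appendix B.1 suggests.

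## 5 Conclusion

For finite CMOMDPs under Assumption 1, the cap modulus determines the price of weakening or dropping Slater's condition. A flat outer face on which the preference varies makes the price a constant. Curvature reduces it, but never below the square root of the uncertainty when $\Delta>0$. We have not optimized the dependence on $H$, $|\mathcal A|$ and $D$, and efficient implementations of the rules remain open.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\mathcal P_h^-=(\widehat{\mathcal P}_h-\Gamma_h^{\mathcal P})_+$ and $\kappa_h(s,a)=1-\sum_{s'}\mathcal P_h^-(s'|s,a)$. Then $\mathcal P_h^-\le\mathcal P_h$ and $0\le\kappa_h\le2\sum_{s'}\Gamma_h^{\mathcal P}$. Let $c_h^\pm$ be $\widehat c_h\pm\Gamma_h^c$ clipped to $[0,1]^D$. Starting from $V_{H+1}^\pm=0$, define
$$Q_h^-=c_h^-+\mathcal P_h^-V_{h+1}^-,\qquad Q_h^+=c_h^++\mathcal P_h^-V_{h+1}^++(H-h)\kappa_h\mathbf 1,$$
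and let $V_h^\pm(s)$ be the average of $Q_h^\pm(s,\cdot)$ under $\pi_h(\cdot|s)$.

True values at step $h+1$ lie in $[0,H-h]^D$. Backward induction therefore places the true value function between $V_h^-\ge0$ and $V_h^+$. Moreover,
$$Q_h^+-Q_h^-\le2\Big(\|\Gamma^c_h\|_\infty+H\sum_{s'}\Gamma_h^{\mathcal P}\Big)\mathbf 1+\mathcal P_h(V_{h+1}^+-V_{h+1}^-).$$
Unrolling this from the initial state gives $U(\pi)\le I(\pi)$. Both bounds are polynomials in $\pi$ and hence continuous. □

### A.2 Proof of Lemma 2

Fix a step $h$, a coordinate $i$ and a function $f:\mathcal S\to[0,H-1]$. For a model $\mathcal M'$, let $b^{\mathcal M'}(s,a)\in[0,H]$ be the mean of the $i$-th cost at step $h$ plus $f(s_{h+1})$, given $(s_h,a_h)=(s,a)$. Let $\widehat b(s,a)$ be the empirical mean of the same quantity, or zero for an unvisited pair. Let $\mathcal C$ be the set of models such that
$$\sum_{s,a}n_h(s,a)\big(\widehat b-b^{\mathcal M'}\big)^2(s,a)\le\beta^2:=H^2\big(2|\mathcal S||\mathcal A|+\log(20HD)\big)\quad\text{for all }h,i,f.$$
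This is a compact set of kernels and mean costs. Let $V^{+,\pi}$ and $V^{-,\pi}$ be the coordinatewise maximum and minimum of the value of $\pi$ over $\mathcal C$. They are continuous in $\pi$, and they form a bracket whenever the true model $\mathcal M$ is in $\mathcal C$.

**Validity.** Condition on the step-$h$ state-action pairs of all trajectories. The variables $Z_{s,a}=\sqrt{n_h(s,a)}\,(\widehat b-b^{\mathcal M})(s,a)$ are then independent and sub-Gaussian with variance proxy $H^2/4$. Hence $\mathbb E\exp(Z_{s,a}^2/H^2)\le\sqrt2$, and
$$\Pr\Big(\sum_{s,a} Z_{s,a}^2>\beta^2\Big)\le2^{|\mathcal S||\mathcal A|/2}e^{-\beta^2/H^2}.$$
The sum is convex in $f$, so it suffices to consider the $2^{|\mathcal S|}$ extreme functions. A union bound over these and over $(h,i)$ gives $\mathcal M\in\mathcal C$ with probability at least $0.95$.

**Width.** If $\mathcal M,\mathcal M'\in\mathcal C$, then
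$$\sum_{s,a}(n_h(s,a)+1)\big(b^{\mathcal M'}-b^{\mathcal M}\big)^2(s,a)\le4\beta^2+|\mathcal S||\mathcal A|H^2\le5\beta^2.$$
By telescoping, the $i$-th values of $\pi$ in the two models differ by $\sum_{h,s,a}\mu_h^\pi(s,a)(b^{\mathcal M'}-b^{\mathcal M})(s,a)$. Here, at step $h$, $f$ is the $i$-th value function of $\pi$ in $\mathcal M'$ at step $h+1$. The Cauchy–Schwarz inequality gives
$$U(\pi)\le2\sqrt5\,\beta\sum_h\Big(\sum_{s,a}\frac{\mu_h^\pi(s,a)^2}{n_h(s,a)+1}\Big)^{1/2}.$$
A binomial variable $X$ with positive mean satisfies $\mathbb E[1/(X+1)]\le1/\mathbb EX$. For a $\varsigma$-covered $\pi$, Jensen's inequality thus bounds the mean of the right-hand side by $2\sqrt5\,\beta H\sqrt{\varsigma/N}$. Markov's inequality at level $0.05$, applied to the sum for $\pi$ and $\pi'$, completes the proof. □

## B Proof of Theorem 1

### B.1 Supporting lemmas

**Lemma 3** (Projection). *Let $z\ge0$, and let $x$ be its projection onto $\mathcal W$. Then $x\le z$. If $z\notin\mathcal W$, some positive multiple $\alpha$ of $z-x$ lies in $\mathcal N$ and satisfies $\alpha\cdot x=1<\alpha\cdot z$. Moreover, $\mathrm{dist}(\cdot,\mathcal W)$ is nondecreasing on $\mathbb R_+^D$.*

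*Proof of Lemma 3.* The point $\min\{x,z\}$ lies in $\mathcal W$ and is at least as close to $z$ as $x$ is. So $x\le z$.

If $z\notin\mathcal W$, then $x$ maximizes $w\mapsto(z-x)\cdot w$ over $\mathcal W$, and the maximum is at least $r\|z-x\|_1>0$. Dividing $z-x$ by this maximum gives $\alpha$.

Finally, if $0\le z'\le z$, then $\min\{x,z'\}\in\mathcal W$ and $0\le z'-\min\{x,z'\}\le z-x$. □

**Lemma 4** (Leaving the target). *Let $\mathcal X\subseteq\mathcal W$ be nonempty and compact, and let $z\in\mathbb R^D_+\setminus\mathcal W$. Let $t^*$ be the largest $t\in[0,1]$ with $(1-t)\mathcal X+tz\subseteq\mathcal W$. Then there are $x'\in\mathcal X$ and $\alpha\in\mathcal N$ such that*
$$\alpha\cdot\big((1-t^*)x'+t^*z\big)=1\le\alpha\cdot z.$$
*In particular, if $x\in\mathcal W$ and $(x,z]$ misses $\mathcal W$, then some $\alpha\in\mathcal N$ satisfies $\alpha\cdot x=1\le\alpha\cdot z$.*

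*Proof of Lemma 4.* We have $t^*<1$. For $t_k\downarrow t^*$, Lemma 3 gives $x_k\in\mathcal X$ and $\alpha_k\in\mathcal N$ with $\alpha_k\cdot((1-t_k)x_k+t_kz)>1$. Since $\alpha_k\cdot x_k\le1$, we have $\alpha_k\cdot z>1$.

Let $(x',\alpha)$ be a limit point of $(x_k,\alpha_k)$. Both inequalities hold weakly in the limit. The first is an equality because $(1-t^*)x'+t^*z\in\mathcal W$. □

### B.2 The three rules

By monotonicity and Lemma 3, $g(V^{\pi_z})\le g(z)$ and $\mathrm{Violation}(\pi_z)\le\mathrm{dist}(z,\mathcal W)$ for every $z\in\mathcal V^+$.

Fix a feasible Markov policy $\pi$, and write $y=V^\pi$, $z=V^{+,\pi}$ and $U=U(\pi)$. Then $0\le z-y\le U\mathbf 1$. Since $\|\alpha\|_1\le1/r$, for all $x\in\mathcal W$ and $\alpha\in\mathcal N$ we have
$$\alpha\cdot x=1\le\alpha\cdot z\ \Longrightarrow\ \alpha\cdot y\ge1-U/r\ \Longrightarrow\ g(x)\le g(y)+\omega(U/r).\tag{5}$$

**Rule A.** The violation is at most $v_0\le\|z-y\|\le\sqrt D\,U$. It remains to bound $g(\widehat z)$, where $\widehat z=z(v_0)$.

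Suppose that $v_0>0$. Let $x$ be the projection of $\widehat z$ onto $\mathcal W$, and take $\alpha$ from Lemma 3. The pair $(\widehat z,x)$ attains the distance between $\mathcal V^+$ and $\mathcal W$, so $\widehat z$ is the projection of $x$ onto $\mathcal V^+$. Therefore $\alpha\cdot z\ge\alpha\cdot\widehat z>1$. By (5),
$$g(\widehat z)\le g(x)+v_0\le g(y)+\omega(U/r)+\sqrt D\,U.$$

Suppose that $v_0=0$. If $g(\widehat z)\le g(z)$, then $g(\widehat z)\le g(y)+\sqrt D\,U$. Otherwise, every point of $(\widehat z,z]$ lies in $\mathcal V^+$ and has a smaller value of $g$ than $\widehat z$. The segment therefore misses $\mathcal W$. Lemma 4 and (5) give $g(\widehat z)\le g(y)+\omega(U/r)$.

**Rule B.** Condition (3) holds for large $v$, because $\Phi$ is eventually constant. By compactness, $\Phi$ is right-continuous. Hence (3) is preserved under decreasing limits, and $\widehat v$ exists.

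We claim that
$$\Phi(v)\ge g^*-\omega_\rho(v/r)\quad\text{for all }v\ge v_0.\tag{6}$$
Let $V$ be the true value of $\pi_{z(v)}$. Then $g(V)\le\Phi(v)$ and $\mathrm{dist}(V,\mathcal W)\le v$. If $V\in\mathcal W$, the claim is clear.

Otherwise, let $x$ and $w$ be the projections of $V$ onto $\mathcal V\cap\mathcal W$ and onto $\mathcal W$. The segment $(x,V]$ lies in $\mathcal V$, so it misses $\mathcal W$. Lemma 4 gives $\alpha\in\mathcal N$ with $\alpha\cdot x=1\le\alpha\cdot V$, and hence $\alpha\cdot w\ge1-v/r$. Projections are nonexpansive, so for finite $\rho$ we have $\|x-w\|\le\|x-V\|\le\rho v$ by (1). Since $w\le V$,
$$g^*\le g(x)\le g(w)+\omega_\rho(v/r)\le g(V)+\omega_\rho(v/r).$$
This proves (6).

The point $V^{+,\pi^*}$ shows that $v^*\ge v_0$ and $\Phi(v^*)\le g^*+v^*$. Together with (6), this shows that $v^*$ satisfies (3). So $\widehat v\le v^*$, which bounds the violation. If $\widehat v=v^*$, we are done. Otherwise, (3) with $v'=v^*$ gives $\Phi(\widehat v)\le g^*+\omega_\rho(v^*/r)+2v^*$.

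**Rule C.** We have $V^{\pi^0}\in\mathcal X$, and $\mathcal W$ is a lower set. Hence the output is feasible, and its preference value is at most the optimal value of (4).

Take $\pi=\pi^*$ in the notation above. If $z\in\mathcal W$, the pair $(1,z)$ is admissible in (4) and has value at most $g^*+\sqrt D\,U$. Otherwise, consider the admissible pair $(t^*,z)$ of Lemma 4. By (5),
$$g\big((1-t^*)x'+t^*z\big)\le g^*+\omega(U/r).$$
The diameter of $\mathcal X$ is at most $\sqrt D\,U(\pi^0)$. So this pair has value at most $g^*+\omega(U/r)+\sqrt D\,U(\pi^0)$. □

## C Proof of Theorem 2

### C.1 Subdividing a boundary arc

**Lemma 5** (Subdivision). *Let $x,y\in\partial^+\mathcal W$ with $G=g(x)-g(y)>0$. Let $\alpha_x,\alpha_y\in\mathcal N$ satisfy $\alpha_x\cdot x=\alpha_y\cdot y=1$, and put*
$$\tau=2-\alpha_x\cdot y-\alpha_y\cdot x\in[0,2].$$
*For every integer $k\ge1$, there is a triple with drop $G/k$, depth at most $2\tau/k^2$ and length at most $10R/k$.*

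*Proof of Lemma 5.* Let $z_t=(1-t)x+ty$ and $\lambda(t)=q(z_t)$. Then
$$1\ge\lambda(t)\ge\max\{\alpha_x\cdot z_t,\alpha_y\cdot z_t\}\ge\max\{1-t,t\}\ge1/2.$$
The function $\lambda$ is 1-Lipschitz, because $|\alpha\cdot(y-x)|\le1$ for all $\alpha\in\mathcal N$. So $p(t)=z_t/\lambda(t)$ is a continuous path from $x$ to $y$ in $\partial^+\mathcal W$.

Choose $0=t_0<\dots<t_k=1$ with $g(p(t_j))=g(x)-jG/k$. Choose $\alpha_j\in\mathcal N$ with $\alpha_j\cdot z_{t_j}=\lambda(t_j)$, taking $\alpha_0=\alpha_x$ and $\alpha_k=\alpha_y$. Put
$$d_j=t_j-t_{j-1},\qquad e_j=(\alpha_j-\alpha_{j-1})\cdot(y-x).$$
Then $\sum_jd_j=1$, $\sum_je_j=\tau$, and
$$d_je_j=\big[\lambda(t_j)-\alpha_{j-1}\cdot z_{t_j}\big]+\big[\lambda(t_{j-1})-\alpha_j\cdot z_{t_{j-1}}\big].$$
Both terms on the right are nonnegative. Hence $e_j\ge0$, and the triple $(p(t_{j-1}),p(t_j),\alpha_{j-1})$ has depth at most $d_je_j/\lambda(t_j)\le2d_je_j$. Its drop is $G/k$.

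Some $j$ satisfies $d_j+e_j/\tau\le2/k$, where we read $e_j/\tau$ as zero if $\tau=0$. For this $j$, we have $d_j\le2/k$, and the AM–GM inequality gives $d_je_j\le\tau/k^2$. This bounds the depth.

For the length, note that
$$p(t)-p(s)=\frac{z_t-z_s+(\lambda(s)-\lambda(t))\,p(s)}{\lambda(t)}.$$
Since $x,y\ge0$, we have $\|x-y\|\le\sqrt2R$. The length is thus at most $2(\sqrt2+1)Rd_j\le10R/k$. □

### C.2 The four claims

**Proof of (a).** Take a triple of depth at most $u<1$. Then $x\in\partial^+\mathcal W$ and $q(y)\ge1-u$. The point $y/q(y)$ lies in $\partial^+\mathcal W$ within distance $Ru$ of $y$. So $g(x)=g(y/q(y))\le g(y)+Ru$.

**Proof of (b).** Apply Lemma 5 to a maximizer and a minimizer of $g$ on $\partial^+\mathcal W$. Take $k=\lceil\kappa\rceil$, where
$$\kappa=\max\Big\{\frac2{\sqrt u},\frac{10R}{\rho ru}\Big\}\ge2.$$
The resulting triple has depth at most $4/k^2\le u$ and length at most $\rho ru$. Its drop is $\Delta/k\ge2\Delta/(3\kappa)$.

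**Proof of (c).** Monotonicity gives $\Delta\le\max_{\mathcal W}g-g(0)\le R$, so $u_0:=\Delta^2/(36R^2)<1$. Let $0<u'\le u\le u_0$. By (b), $Ru\le\Delta\sqrt u/6\le\omega(u)/2$.

Let $(x,y,\alpha)$ attain $\omega(u)$. Put $\bar x=(x+y)/2$ and $p=\bar x/q(\bar x)$. Since $1-u/2\le q(\bar x)\le1$, we have $\|p-\bar x\|\le Ru/2$. By convexity,
$$g(x)-g(p)\ge\tfrac12\big(\omega(u)-Ru\big)\ge\tfrac14\omega(u).$$
Choose $\alpha_p\in\mathcal N$ with $\alpha_p\cdot p=1$. Then
$$\alpha\cdot p\ge1-u/2,\qquad\alpha_p\cdot x=2q(\bar x)-\alpha_p\cdot y\ge1-u.$$
So Lemma 5 applies to $x$ and $p$ with $\tau\le3u/2$. Taking $k=\lceil\sqrt{3u/u'}\rceil\le3\sqrt{u/u'}$ gives
$$\omega(u')\ge\tfrac1{12}\,\omega(u)\sqrt{u'/u}.\tag{7}$$
Define $\varphi(u)=\sup_{0<s\le u_0}\omega(s)\min\{1,\sqrt{u/s}\}$. This function is positive and nondecreasing, and $\varphi(u)/\sqrt u$ is nonincreasing. By (7) and the monotonicity of $\omega$, we have $\omega\le\varphi\le12\omega$ on $(0,u_0]$.

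**Proof of (d).** For $s\in(0,1]$, let $\psi(s)=\inf\{u\in(0,1]:\varphi(u)\ge s\}$. For $0<\lambda\le1$ we have $\varphi(\lambda^2u)\ge\lambda\varphi(u)$, and hence $\psi(\lambda s)\le\lambda^2\psi(s)$. So $\psi(s)/s^2$ is nondecreasing and takes values in $[0,1]$.

Let $K$ be the convex function obtained by integrating $\psi(s)/s^2$ twice, with $K(0)=K'(0)=0$. Then $0\le K'\le1$ and $K(1)\le1/2$. Define
$$\mathcal W=\{(a,b):0\le a\le1,\ 0\le b\le1-K(a)\}.$$
This is a convex lower set that contains $(1/2,1/2)$. Put $B(d)=dK'(d)-K(d)=\int_0^d\psi(s)s^{-1}\,\mathrm ds$. Then
$$\psi(d/2)\log2\le B(d)\le\psi(d)/2\le d.\tag{8}$$

For the lower bound on $\omega$, take $d=\varphi(u)$ and
$$x=(d,1-K(d)),\qquad y=(0,1),\qquad\alpha=\frac{(K'(d),1)}{1+B(d)}.$$
The convexity of $K$ gives $\alpha\in\mathcal N$. This triple has drop $d$ and depth at most $B(d)\le\psi(d)\le u$.

For the upper bound, take a triple of depth at most $u\le1/4$. Let $a$ and $a'$ be the first coordinates of $x$ and $y$, and assume that $d=a-a'>0$. The function $\ell(s)=\alpha_1s+\alpha_2(1-K(s))$ is at most $1$ on $[0,1]$. It satisfies $\ell(a)=1$ and $\ell(a')\ge1-u$. Hence $\gamma:=\ell'(a)\ge0$. Since $\psi(s)/s^2$ is nondecreasing,
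$$u\ge\ell(a)-\ell(a')=\gamma d+\alpha_2\int_{a'}^a(s-a')\frac{\psi(s)}{s^2}\,\mathrm ds\ge(\gamma+\alpha_2)B(d).$$
We also have $1=\alpha\cdot x\le\alpha_1+\alpha_2\le\gamma+2\alpha_2$, so $B(d)\le2u$. By (8), $\psi(d/2)<4u$. Therefore $d\le2\varphi(4u)\le4\varphi(u)$. □

### C.3 The examples

Let $u\le1$.

For the Euclidean ball, $\alpha\cdot x=1$ forces $\alpha=x$. Hence $\|x-y\|^2\le2-2x\cdot y\le2u$, and $\omega(u)\le\sqrt{2u}$. Theorem 2(b) gives the matching lower bound.

For the $\ell_p$ ball, a triple of depth at most $u$ has $\|(x+y)/2\|_p\ge1-u/2$. For $p\ge2$ and $x,y$ in the unit ball, Clarkson's inequality states that
$$\|(x+y)/2\|_p^p+\|(x-y)/2\|_p^p\le1.$$
Hence $\omega(u)\le2(pu/2)^{1/p}$. Conversely, take $x=(u^{1/p},(1-u)^{1/p},0,\dots,0)$, $y=(0,1,0,\dots,0)$ and $\alpha_i=x_i^{p-1}$. This triple has depth at most $u$ and drop $u^{1/p}$.

For the cube, $x_1$ ranges over $[0,1]$ on the face $x_2=1$, so $\omega\equiv1$.

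## D Proofs of the lower bounds and matching rates

All hard instances come from one family. Fix a triple $(x,y,\alpha)$ of depth at most $u\le1/8$. The states are the initial state, $m$ intermediate states, and three absorbing states $s_x,s_y,s_0$.

- At the initial state, action $0$ leads to $s_x$, and action $1$ leads to a uniformly random intermediate state.
- At intermediate state $j$, action $b\in\{0,1\}$ leads to $s_y$ with probability $1/2+\theta_{j,b}$ and to $s_0$ otherwise. Here $\theta_{j,b}\in[0,1/4]$.
- At steps $h\ge3$, the cost is $x/(H-2)$ at $s_x$ and $2y/(H-2)$ at $s_y$. All other costs are zero.

The costs lie in $[0,1]^D$ by Assumption 1. Any further actions copy action $0$, and any further states are unreachable.

Consider a policy that starts with action $1$ with probability $t$. Let $\bar\theta$ be the conditional mean of the parameter $\theta_{j,b}$ that it then uses. Its value is
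$$V=(1-t)x+t(1+2\bar\theta)y.\tag{9}$$
We have $(1+4u)(1-u)\ge1+2u$ and $\|\alpha\|\le1/r$. Therefore
$$\bar\theta\ge2u\ \Longrightarrow\ \alpha\cdot V\ge1+2ut\ \Longrightarrow\ \mathrm{dist}(V,\mathcal W)\ge2rut.\tag{10}$$
We also use the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ on the Kullback–Leibler divergence between Bernoulli laws.

### D.1 Proof of Theorem 3

Take $m=1$ and a triple that attains $\omega_\rho(u)$. Set $\theta\equiv0$ in $\mathcal M_0$ and $\theta\equiv2u$ in $\mathcal M_1$.

In $\mathcal M_0$, the achievable set is $[x,y]\subseteq\mathcal W$. So the instance is $\rho$-regular and $g^*\le g(y)$.

In $\mathcal M_1$, (10) gives $\mathcal V\cap\mathcal W=\{x\}$, so always playing $0$ is optimal. For finite $\rho\ge4R/r$, (9) and (10) give
$$\|V-x\|\le t(\rho ru+4uR)\le2\rho rut\le\rho\cdot\mathrm{dist}(V,\mathcal W).$$
Hence $\mathcal M_1$ is also $\rho$-regular.

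The divergence of the data law under $\mathcal M_1$ from that under $\mathcal M_0$ is at most $n\cdot\mathrm{kl}(1/2+2u,1/2)\le16nu^2=1/4$. By Pinsker's inequality, their total variation distance is less than $0.4$.

Let $t$ refer to the output of the learner, and put $t_0=\delta/(2ru)$. Then
$$\Pr_{\mathcal M_1}(t>t_0)+\Pr_{\mathcal M_0}(t\le t_0)\ge0.6.$$
In $\mathcal M_1$, $t>t_0$ implies a violation larger than $\delta$, by (10). In $\mathcal M_0$, $t\le t_0$ implies
$$\mathrm{SubOpt}(\widehat\pi)\ge g(x)-g(y)-t_0\|x-y\|.$$
The bound $\|x-y\|\le\min\{\rho ru,2R\}$ completes the proof. □

### D.2 Proof of Corollary 1

**Upper bound.** Combine Lemma 1 with Theorem 1(b). For $u\le1$, Theorem 2(b) and $\rho\ge4R/r$ give $\omega_\rho(u)\ge\Delta u/4$. By this and (2),
$$\omega_\rho(\sqrt D\,u/r)+2\sqrt D\,u\le C\omega_\rho(u).$$
For $u>1$, the trivial bound $\mathrm{SubOpt}\le H\sqrt D$ is at most $C\omega_\rho(u)$ after enlarging $C$.

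**Lower bound.** Take the instances of Theorem 3 with an integer $n$. Collect $n$ trajectories that start with action $1$ and $N_0\ge n$ that start with action $0$. Play action $0$ at all later steps. The entries of the quantifier are at most $\sqrt{L/(n_h(s,a)+1)}$. Below, $C_1\ge1$ depends only on $|\mathcal S|,|\mathcal A|,H$ and $D$.

In $\mathcal M_1$, always playing $0$ is optimal, and every count on its path equals $N_0$. So the violation is at most $\delta:=f(C_1/\sqrt{N_0})$ with probability at least $0.9$. The second alternative of Theorem 3 must therefore hold.

In $\mathcal M_0$, some optimal policy plays $0$ after the first step. Each pair that it visits has a count equal to $N_0$, to $n$, or to a $\mathrm{Binomial}(n,1/2)$ variable. Thus $\mathbb E[1/(n_h(s,a)+1)]\le2/n$ on these pairs. By the inequalities of Jensen and Markov, $I(\pi^*)\le C_1/\sqrt n$ with probability at least $0.9$.

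This event, the learner's guarantee and the event in Theorem 3 have a common outcome, because $0.3>0.1+0.1$. Letting $N_0\to\infty$ sends $\delta$ to zero and gives
$$F(C_1/\sqrt n)\ge\omega_\rho\big(1/(8\sqrt n)\big).$$
For $u\in(0,1]$, take $n=\lceil C_1^2/u^2\rceil\le2C_1^2/u^2$. By (2),
$$F(u)\ge\omega_\rho\big(u/(12C_1)\big)\ge\omega_\rho(u)/(12C_1).\qquad\square$$

### D.3 Proof of Theorem 4

Write $u_N=\sqrt{\varsigma|\mathcal S|/N}\le1$.

**Upper bound.** Use Rule C with the bracket of Lemma 2. By Theorem 1(c), with probability at least $0.9$ the violation is zero and
$$\mathrm{SubOpt}(\widehat\pi)\le\omega(Cu_N/r)+C\sqrt D\,u_N.$$
By (2) and the bound $\omega(u_N)\ge\Delta u_N/3$, this is at most a constant times $\omega(u_N)$.

**Hard instances.** Take $m=|\mathcal S|-4\ge|\mathcal S|/5$ and $u=\sqrt{\varsigma m/N}/200$. Then $u_N/450\le u\le1/200$. Choose a triple that attains $\omega(u)$. For $\sigma\in\{0,1\}^m$, let $\mathcal M_\sigma$ have
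$$\theta_{j,b}=8u\cdot\mathbb 1\{b\ne\sigma_j\}.$$
The baseline $\pi^0$ always plays $0$ and has value $x\in\mathcal W$. Starting with action $1$ and playing $\sigma_j$ at each intermediate state $j$ has value $y$. So $g^*\le g(y)$.

**Coverage.** The behavior policy starts with action $1$ with probability $2/\varsigma$. It plays uniformly on $\{0,1\}$ at intermediate states and plays $0$ elsewhere.

By (9) and monotonicity, some optimal policy plays $\sigma_j$ at every $j$ and plays $0$ at the absorbing states. The density ratios of this policy and of $\pi^0$ are at most $2$ on the branch of action $0$. They are at most $\varsigma$ in the first two steps of the other branch. The behavior policy reaches each of $s_y$ and $s_0$ with probability at least $(2/\varsigma)(1/4)$, while the optimal policy does so with probability at most $1/2$. Both policies are therefore $\varsigma$-covered.

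**Testing.** Let $t$ refer to the output of the learner. Let $p_j$ be the conditional probability that this output plays $1$ on reaching state $j$, and set $p_j=1/2$ if $t=0$. Put $w=m^{-1}\sum_j|p_j-\sigma_j|$. If $t>0$, then $\bar\theta=8uw$.

If $\sigma$ and $\sigma'$ differ only at $j$, the divergence between their data laws is at most
$$\frac{2N}{\varsigma m}\cdot\frac{(8u)^2}{3/16}<0.02.$$
Their total variation distance is thus at most $0.1$. For a uniformly random $\sigma$, it follows that $\mathbb E|p_j-\sigma_j|\ge0.45$ for every $j$. Hence $\mathbb Ew\ge0.45$. Since $w\le1$, some $\sigma$ satisfies
$$\Pr_{\mathcal M_\sigma}(w\ge1/4)\ge\frac{0.45-0.25}{0.75}>0.25.$$

On this event there are two cases. If $t>0$, the output is infeasible by (10). If $t=0$, its suboptimality is at least $g(x)-g(y)=\omega(u)$. So no learner succeeds with probability $0.9$ for any $\epsilon<\omega(u)$. By (2),
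$$\mathrm{Risk}(N,\varsigma,|\mathcal S|)\ge\omega(u)\ge\omega(u_N)/450.$$
The fourth-root bound follows from Theorem 2(b). □
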